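# Learning spike thresholds in low-rank spiking networks: Dale's law and a linear-versus-exponential dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank spiking network, the thresholds of each population form a convex boundary, and the network computes where the boundaries cross. One excitatory and one inhibitory population can approximate any continuous function in this way. It has been unclear whether the boundaries can be learned, and whether Dale's law is needed for anything. Here we answer both questions for networks of rank-1 populations with an arbitrary invertible population-level coupling, fixed synapses and plastic thresholds. Every such wiring falls into one of two classes. In the first, a local rule learns every representable function. For thresholds in a fixed range, its error summed over all trials is linear in the number of neurons $N$, and asymptotically within a factor of two of optimal. In the second, every algorithm that trains the thresholds incurs an error exponential in $N$ on some task with adversarially chosen inputs. This lower bound needs no complexity assumption. If there is a single hidden population and it contacts all populations, the wiring is in the first class exactly when that population obeys Dale's law, which is also exactly when the wiring is a universal approximator. These results concern the boundary crossing. For an excitatory-inhibitory network with any number of outputs, we also prove a linear bound for the spiking dynamics itself, on the error beyond a tolerance set by spike size and threshold jitter. That result assumes instantaneous synapses, fast inhibition, sufficient background drive, and inputs that are held until the network settles.

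## 1 Introduction

Most neurons in the brain either excite all of their targets or inhibit all of them. Network models can be made to respect this rule, known as Dale's law, and there is numerical evidence that it can help robustness and training (Cornford et al., 2021; Haber and Schneidman, 2022; Wang et al., 2026). Such evidence does not tell us whether any computational property depends on the rule.

Podlaski and Machens (2024) proposed a setting in which this can be asked precisely. Building on spike-coding networks (Boerlin et al., 2013; Calaim et al., 2022), they showed that the thresholds of a rank-1 population trace out a convex boundary in the space of inputs and latent variables. An excitatory-inhibitory (EI) network operates near the crossing of two such boundaries. Its output is a difference of convex functions, and can therefore approximate any continuous function. Their work leaves two questions open.

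The first concerns learning. Their boundaries are placed by hand, using a known decomposition of the target function. A circuit that learns sees only its output error. It is never told what the hidden population should do, and most of its neurons are silent for any given input. The error is a non-convex function of the thresholds and has bad local minima.

The second concerns Dale's law. Their construction shows that an EI wiring is sufficient for flexible computation. It does not show that other wirings would be worse.

We show that the two questions have a common answer. We consider any number of rank-1 populations, coupled through any invertible matrix, with some populations serving as outputs and the others hidden. Both representation and learning turn out to be governed by one object, the subspace spanned by the outgoing couplings of the hidden populations.

In Section 2 we show that a wiring is a universal approximator if and only if this subspace contains a strictly positive vector. Section 3 contains the main result, which concerns learning the thresholds of a given network with fixed synapses. If the subspace is spanned by non-negative vectors with disjoint supports, a local rule has total error $O(N)$. Otherwise every algorithm has worst-case total error $2^{\Omega(N)}$. For a single hidden population that contacts all populations, both conditions are Dale's law. These two sections identify the output with the boundary crossing. In Section 4 we drop that idealization for an EI network with instantaneous synapses and fast inhibition, and prove that it learns with finite spikes and jittering thresholds. We consider static input-output functions throughout.

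## 2 The wiring determines which functions can be represented

### 2.1 Rank-1 populations compute linear combinations of convex functions

Consider $N$ leaky integrate-and-fire neurons divided into $P$ non-empty populations, with time measured in membrane time constants. Population $a$ has the latent variable $y_a=\sum_{j\in a}D_jr_j$, where $r_j$ is the filtered spike train of neuron $j$ and $D_j>0$ is its decoding weight. For a filtered input $\mathbf x\in\mathbb R^M$, neuron $i$ in population $a$ has voltage

$$V_i=\mathbf F_i^\top\mathbf x+\sum_b J_{ab}\,y_b ,\tag{1}$$

and it fires when $V_i$ reaches its threshold $T_i$. We assume that the $P\times P$ coupling matrix $\mathbf J$ is invertible. The synaptic weight from $j\in b$ to $i\in a$ is $J_{ab}D_j$, so the connectivity has rank $P$. Population $b$ obeys Dale's law if column $b$ of $\mathbf J$ does not contain entries of both signs.

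Each population defines a convex function,

$$m_a(\mathbf x)=\max_{i\in a}\big(\mathbf F_i^\top\mathbf x-T_i\big).\tag{2}$$

We call a neuron *active* if it attains this maximum. The boundary of population $a$ is the set where $m_a(\mathbf x)+(\mathbf J\mathbf y)_a=0$, and the $P$ boundaries cross at $\mathbf y=-\mathbf J^{-1}\mathbf m(\mathbf x)$.

Let $K\geq1$ of the populations be outputs and the rest hidden. A *wiring* is the matrix $\mathbf J$ together with this choice. The output at the crossing is

$$\mathbf g(\mathbf x;\mathbf T)=\mathbf C\,\mathbf m(\mathbf x),\tag{3}$$

where $\mathbf C$ consists of the output rows of $-\mathbf J^{-1}$. Writing $\mathbf J_O$ for the output columns of $\mathbf J$, we have

$$\mathbf C\mathbf J_O=-\mathbf I,\qquad L:=\ker\mathbf C=\operatorname{span}\{\text{hidden columns of }\mathbf J\}.\tag{4}$$

We call $L$ the *hidden subspace*.

Until Section 4 we take Eq. (3) as the definition of the output, whether or not the crossing is stable. We also ignore the sign of the latents. Shifting each population's thresholds by a constant translates $\mathbf y$ by an arbitrary vector, so the latents can always be made positive on a bounded set of inputs. We write $\|\cdot\|$ for the largest absolute entry of a vector or matrix, $|\cdot|$ for the Euclidean norm, and $[u]_+=\max(u,0)$.

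As an example, take two self-inhibiting populations with $J_{11}=J_{22}=-1$ and $J_{12}=0$, and let the first be hidden. If $J_{21}=-1$, the hidden population obeys Dale's law and the output is $m_2-m_1$. If $J_{21}=+1$, it violates Dale's law and the output is $m_2+m_1$. This one sign will make the difference between linear and exponential learning cost.

### 2.2 Universal approximation requires a hidden mode of one sign

We call a wiring *universal* if, for every $M$, every continuous $\mathbf f:[0,1]^M\to\mathbb R^K$ is a uniform limit of outputs of networks with that wiring.

**Theorem 1.** *A wiring is universal if and only if $L$ contains a vector whose entries are all positive.*

**Proof.** Let $\boldsymbol\ell\in L$ be positive. It suffices to approximate polynomials $\mathbf f$. Following the usual difference-of-convex construction (Yuille and Rangarajan, 2003), set
$$\boldsymbol\varphi(\mathbf x)=-\mathbf J_O\mathbf f(\mathbf x)+\Lambda|\mathbf x|^2\boldsymbol\ell .$$
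By Eq. (4), $\mathbf C\boldsymbol\varphi=\mathbf f$. For large $\Lambda$, every $\varphi_a$ is convex on the cube. It is then a uniform limit of maxima of finitely many tangent planes, which are functions of the form (2).

Conversely, suppose that $L$ misses the open positive orthant. Separating these two convex sets gives a non-zero vector $\boldsymbol\lambda\geq0$ orthogonal to $L$. Since $L=\ker\mathbf C$, we have $\boldsymbol\lambda=\mathbf C^\top\boldsymbol\rho$ for some $\boldsymbol\rho\ne0$. Then $\boldsymbol\rho^\top\mathbf g=\boldsymbol\lambda^\top\mathbf m$ is convex for every network. Convexity survives uniform limits, so $\mathbf f=-|\mathbf x|^2\boldsymbol\rho$ cannot be approximated. ∎

### 2.3 At minimal rank, non-convex computation forces Dale's law on interneurons

The need for a consistent sign does not come from our assumption of uniform coupling within populations. Consider any network of rank $K+1$, with output latents $\mathbf y\in\mathbb R^K$, one further latent $v$, and voltages
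$$V_i=\mathbf F_i^\top\mathbf x+\mathbf E_i^\top\mathbf y+B_iv .$$
The encoders $(\mathbf E_i,B_i)$ are arbitrary non-zero vectors.

**Theorem 2.** *Suppose that the latent state $(\mathbf y,v)=(\mathbf f(\mathbf x),v(\mathbf x))$ depends continuously on $\mathbf x\in X$. Suppose that in each of these states no neuron is above threshold, and the encoders of the neurons at threshold span $\mathbb R^{K+1}$. Let $X_0\subseteq X$ be a connected set on which $(\mathbf x,\mathbf f(\mathbf x))$ lies in the interior of the convex hull of the graph of $\mathbf f$. Then $B_i$ has the same strict sign for all neurons that reach threshold on $X_0$.*

**Proof.** Let $\psi_i=V_i-T_i$, an affine function of $(\mathbf x,\mathbf y,v)$. An affine function of $(\mathbf x,\mathbf y)$ alone is identically zero if it is non-positive on the graph and vanishes at an interior point of its hull.

Fix a point of $X_0$ and consider the neurons at threshold there. If one had $B_i=0$, we would get $\psi_i\equiv0$, although its encoder is non-zero. If two had $B_i>0>B_j$, then $\psi_i/B_i-\psi_j/B_j$ would be independent of $v$, non-positive on the graph, and zero at the chosen point. It would therefore vanish identically. Applied to all such pairs, this makes all encoders at threshold proportional, which contradicts the spanning condition.

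So the neurons at threshold share a sign at each point of $X_0$. By continuity, the neurons at threshold at nearby points form a subset of these. The sign is thus locally constant, and hence constant on $X_0$. ∎

The spanning condition says that the neurons at threshold determine the latent state. The hull condition holds, for instance, with $X_0=[-\frac13,\frac13]$ whenever $f$ is close enough to $x^3$ on $[-1,1]$. Now call neuron $j$ an interneuron if it contributes only to $v$. Its outgoing weights are $B_iD_j$, so it obeys Dale's law on all neurons that take part in the computation on $X_0$.

## 3 The hidden wiring separates linear from exponential learning

### 3.1 Every wiring belongs to one of two classes

We now fix the wiring and the feedforward weights, and let the thresholds learn. The target is a function that the network can represent, $\mathbf f=\mathbf g(\cdot\,;\mathbf T^*)$, for an unknown *teacher* $\mathbf T^*\in[0,1]^N$.

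On trial $n$, the learner sets thresholds $\mathbf T^n\in\mathbb R^N$. The environment then chooses an input $\mathbf x_n$, possibly knowing $\mathbf T^n$. The network makes the error
$$\mathbf e_n=\mathbf g(\mathbf x_n;\mathbf T^n)-\mathbf f(\mathbf x_n),$$
and the learner is shown the input and the target. The *total error* is $\sum_{n\geq1}\|\mathbf e_n\|$.

For a given network, consider the smallest expected total error that a learner can guarantee against all teachers and environments. Learners may be randomized and have unlimited memory and computing time. Let $\mathcal E(N)$ be the supremum of this quantity over networks with the given wiring, at most $N$ neurons, and any input dimension.

At the other extreme, we call a rule *local* if the change in a neuron's threshold depends on only two things. One is whether the neuron is active. The other is a single number that is broadcast to its population and is a fixed function of the current output error.

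Finally, we call a wiring *Dale-modular* if $L$ has a basis of non-negative vectors with disjoint supports, which we call *modules*. In words, the hidden latents can be linearly recombined so that each acts on all its targets with one sign, and no two share a target. The case $L=\{0\}$ is included.

**Theorem 3.** *Fix a wiring with $P$ populations.*

*(a) If the wiring is Dale-modular, a local rule has total error at most $\|\mathbf C\|N$ for every network, teacher and input sequence. Moreover, for $N\geq P$,*
$$\tfrac12\|\mathbf C\|\,(N-P+1)\;\leq\;\mathcal E(N)\;\leq\;\|\mathbf C\|\,N .$$

*(b) If the wiring is not Dale-modular, there is a $\delta>0$, depending only on the wiring, such that*
$$\mathcal E(N)\;\geq\;\delta\,2^{N/(2P)-5}\qquad\text{for all }N\geq6P .$$
*If in addition $\mathbf J$ is rational, the following problem is NP-hard. Given feedforward weights and a finite data set, distinguish the case that some thresholds fit the data exactly from the case that all thresholds err by more than $\delta$ on some example.*

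With one hidden population, $L$ is spanned by that population's column of $\mathbf J$. Theorems 1 and 3 then give the following.

**Corollary.** *Suppose that there is a single hidden population, with non-zero coupling onto every population including itself. The following are equivalent:*

1. *The hidden population obeys Dale's law.*
2. *The wiring is universal.*
3. *A local rule learns the thresholds with total error $O(N)$.*
4. *Some algorithm learns the thresholds with subexponential total error, that is, $\mathcal E(N)=2^{o(N)}$.*

With several hidden populations, disjointness matters as well. Two unconnected inhibitory populations that converge on one output can give $L=\operatorname{span}\{(1,1,0),(0,1,1)\}$. This wiring is universal, but it falls under case (b).

### 3.2 Raising the thresholds of active neurons is nearly optimal

We first describe the rule for an output $g=m_E-m_I$, as in the EI network. If the output is too high, the active excitatory neuron raises its threshold by the size of the error. If it is too low, the active inhibitory neuron does so. No threshold is ever lowered.

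The one-sidedness matters. Take one inhibitory neuron with $F=0$, two excitatory neurons with $F=\pm1$, the inputs $x=\pm1$, and a constant target. If the excitatory thresholds differ by more than $2$, one of these neurons is always silent. The squared error then has a local minimum with error $1$, although an exact fit exists. Under the one-sided rule, the active thresholds keep rising until the silent neuron is exposed.

For a general Dale-modular wiring with basis vectors $\boldsymbol\ell^\mu$, define

$$\mathbf z=-\mathbf J_O\mathbf e,\qquad \tau_\mu=\max_{a:\,\ell^\mu_a>0}\frac{-z_a}{\ell^\mu_a},\qquad \mathbf s=\mathbf z+\sum_\mu\tau_\mu\boldsymbol\ell^\mu .\tag{5}$$

Here $z_a$ is the change in input that population $a$ would receive if the outputs were set to their targets. The rule is

$$T_i\leftarrow T_i+s_a\qquad\text{for each active neuron } i \text{ of each population } a. \tag{6}$$

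**Proof of Theorem 3(a).** We show that the rule preserves the componentwise inequality $\mathbf T\leq\mathbf T^*$. Assume that it holds on some trial. Let $\boldsymbol\Delta=\mathbf m-\mathbf m^*$ be the difference between the functions (2) of learner and teacher at the current input. Then $\boldsymbol\Delta\geq0$.

By Eq. (4), $\mathbf C\boldsymbol\Delta=\mathbf e=\mathbf C\mathbf z$. Hence $\boldsymbol\Delta=\mathbf z+\sum_\mu t_\mu\boldsymbol\ell^\mu$ for some numbers $t_\mu$. Because the modules are disjoint, $\boldsymbol\Delta\geq0$ implies $t_\mu\geq\tau_\mu$ for every $\mu$. Because the $\boldsymbol\ell^\mu$ are non-negative, it follows that $\mathbf s\leq\boldsymbol\Delta$. We also have $\mathbf s\geq0$: on the modules by the choice of $\tau_\mu$, and outside them because $s_a=\Delta_a$.

If $i\in a$ is active, then $m_a=\mathbf F_i^\top\mathbf x-T_i$, while $m_a^*\geq\mathbf F_i^\top\mathbf x-T_i^*$. Therefore
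$$s_a\leq\Delta_a\leq T_i^*-T_i ,$$
and the update does not overshoot the teacher.

Since $\mathbf C\mathbf s=\mathbf e$, we have $\|\mathbf e\|\leq\|\mathbf C\|\sum_as_a$. Every population has an active neuron, so the sum of all thresholds rises by at least $\sum_as_a$. Summing over trials gives

$$\sum_n\|\mathbf e_n\|\leq\|\mathbf C\|\sum_i\big(T_i^*-T_i^1\big)\qquad\text{whenever }\mathbf T^1\leq\mathbf T^*. \tag{7}$$

The choice $\mathbf T^1=0$ proves the upper bound.

For the lower bound, choose a population $a$ whose column of $\mathbf C$ has an entry of size $\|\mathbf C\|$. Give it $M=N-P+1$ neurons, with $\mathbf F_i$ equal to twice the $i$-th unit vector, and draw their teacher thresholds independently and uniformly from $\{0,1\}$. Give every other population one neuron with zero weights and zero teacher threshold. Present the unit vectors in order. On trial $i$ we have $m^*_a=2-T_i^*$, which is independent of everything seen so far. Each of these $M$ trials therefore has expected error at least $\|\mathbf C\|/2$. ∎

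Eq. (7) holds for teachers of any size. If the wiring is also universal, $L$ contains a positive vector, and adding a multiple of it to the teacher's thresholds, population by population, leaves the target unchanged. We can then arrange $\mathbf T^1\leq\mathbf T^*$ for any $\mathbf T^1$. In that case the total error is finite from every initial condition.

### 3.3 A hidden mode with both signs conceals a colouring problem

We call a non-zero $\boldsymbol\ell\in L$ *elementary* if every vector of $L$ supported within the support of $\boldsymbol\ell$ is a multiple of $\boldsymbol\ell$. A wiring that is not Dale-modular has an elementary vector with entries of both signs (Appendix A). The populations on its positive side can then stand in for those on its negative side, and the output does not reveal which side responded. We use this to hide a two-colouring of the input coordinates.

**Proof of Theorem 3(b).** Scale such a vector so that $\|\boldsymbol\ell\|=1$, and split it into its positive and negative parts, $\boldsymbol\ell=\boldsymbol\ell^+-\boldsymbol\ell^-$. Since $\mathbf C\boldsymbol\ell=0$, we may define $\mathbf u=\mathbf C\boldsymbol\ell^+=\mathbf C\boldsymbol\ell^-$.

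*The network.* Let $M=\lfloor N/P\rfloor-1$. Inputs are indicator vectors $\mathbf 1_S$ of sets $S\subseteq\{1,\dots,M\}$. Every population has one neuron with zero feedforward weights. Every population with $\ell_a\neq0$ has $M$ further neurons, the $j$-th of which receives the input $|\ell_a|x_j$. This uses at most $N$ neurons.

*The teachers.* Colour each coordinate red or blue. Call population $a$ red if $\ell_a>0$ and blue if $\ell_a<0$. Give its $j$-th neuron threshold $0$ if $j$ has the colour of $a$, and threshold $|\ell_a|$ otherwise. Give the neurons with zero weights threshold $0$. Then $m_a^*(\mathbf 1_S)$ equals $|\ell_a|$ if $S$ contains a coordinate with the colour of $a$, and equals $0$ otherwise. Hence

$$\mathbf f(\mathbf 1_S)=\begin{cases}0&\text{if } S\text{ is empty},\\ \mathbf u&\text{if } S\text{ contains exactly one colour},\\ 2\mathbf u&\text{if } S\text{ contains both colours}.\end{cases}\tag{8}$$

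In particular, the targets for sets of size at most one do not depend on the colouring.

*Any thresholds commit the network to a colouring.* Pick populations $a$ and $b$ with $\ell_a>0>\ell_b$. On the vectors $\mathbf v$ supported within the support of $\boldsymbol\ell$, the kernel of $\mathbf C$ is the line through $\boldsymbol\ell$. The functional $v_a/|\ell_a|+v_b/|\ell_b|$ vanishes on that line. On these vectors it therefore equals $\boldsymbol\rho^\top\mathbf C\mathbf v$ for some $\boldsymbol\rho$. Note that $\boldsymbol\rho^\top\mathbf u=1$. We set $\delta=1/(11\sum_k|\rho_k|)$.

Let the learner's thresholds be arbitrary, and define the non-negative numbers
$$\alpha_j=\frac{m_a(\mathbf 1_{\{j\}})-m_a(0)}{|\ell_a|},\qquad \beta_j=\frac{m_b(\mathbf 1_{\{j\}})-m_b(0)}{|\ell_b|}.$$
For non-empty $S$ we have $m_a(\mathbf 1_S)=\max_{j\in S}m_a(\mathbf 1_{\{j\}})$, and likewise for $b$. Outside the support of $\boldsymbol\ell$, the entries of $\mathbf m$ do not depend on the input. Consequently,

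$$\boldsymbol\rho^\top\big(\mathbf g(\mathbf 1_S)-\mathbf g(0)\big)=\max_{j\in S}\alpha_j+\max_{j\in S}\beta_j .\tag{9}$$

Suppose that the error is at most $\delta$ on all sets of size at most one. Then Eq. (9) gives $\alpha_j+\beta_j\leq\frac{13}{11}$ for all $j$. Divide the coordinates into the two classes $\{\alpha_j\geq\beta_j\}$ and $\{\alpha_j<\beta_j\}$. If $S$ lies within one class, the right side of Eq. (9) is at most $\frac32\cdot\frac{13}{11}=\frac{39}{22}$. If $\mathbf g(\mathbf 1_S)$ were within $\delta$ of $2\mathbf u$, the left side would be at least $2-\frac2{11}=\frac{40}{22}$. We conclude that

$$\|\mathbf g(\mathbf 1_S)-2\mathbf u\|>\delta\quad\text{for every non-empty } S\text{ within one class.}\tag{10}$$

*The environment.* If the learner's current thresholds err by more than $\delta$ on a set of size at most one, the environment presents that set. Otherwise it presents the larger of the two classes, which has at least $M/2$ elements.

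Fix the learner's random choices. Imagine a run of $n_0=\lfloor2^{M/2-2}\rfloor$ trials in which every presented class is given the target $2\mathbf u$. This run does not depend on the colouring, and by Eq. (10) each of its trials has error above $\delta$.

Now draw the colouring uniformly at random. A fixed set with at least $M/2$ elements contains only one colour with probability at most $2^{1-M/2}$. So with probability at least $\frac12$, all classes presented in the imagined run contain both colours, and the real run coincides with the imagined one. For some colouring, the expected total error is therefore at least $\delta n_0/2$. For $N\geq6P$ we have $n_0\geq2^{M/2-3}\geq2^{N/(2P)-4}$, which gives the stated bound.

*Finite data sets.* It is NP-complete to decide whether a given family of non-empty sets has a two-colouring in which every set contains both colours (Set Splitting; Garey and Johnson, 1979). Take the data set with target $0$ for the empty set, $\mathbf u$ for each singleton, and $2\mathbf u$ for each member of the family. For rational $\mathbf J$, all these numbers can be chosen rational. A valid colouring gives an exact fit by Eq. (8). Conversely, thresholds with error at most $\delta$ give a valid colouring by Eq. (10). ∎

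## 4 EI networks learn with finite spikes and jittering thresholds

### 4.1 One inhibitory population supports learning of any number of outputs

Theorem 3 identifies the learnable wirings, but a spiking network never sits exactly at a crossing. We now treat the spiking dynamics directly. We take one hidden inhibitory population, labelled $0$, and $K$ excitatory output populations, with voltages

$$V_i=\begin{cases}\mathbf F_i^\top\mathbf x+c_0-w& \text{in population }0,\\ \mathbf F_i^\top\mathbf x+c_0-w-y_k& \text{in population }k\geq1,\end{cases}\qquad w=y_0-\omega\sum_{k=1}^Ky_k .\tag{11}$$

Here $c_0$ is a background current, $\omega\geq1$ is the strength of excitation, and $w$ is the net inhibition shared by all neurons. Every neuron in this network obeys Dale's law. The crossing has outputs $g_k=m_k-m_0$. For $K=1$ and $\omega=2$, this is the network that Podlaski and Machens (2024) used for function approximation.

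The network starts from $\mathbf y=0$. We allow any run that satisfies the following three conditions.

1. Between spikes, $\dot{\mathbf y}=-\mathbf y$. A spike of neuron $j$ instantly adds $D_j\in(0,d]$ to the latent of its population. Spikes are processed one at a time, and several may occur at the same instant.
2. A neuron fires only if $V_i\geq T_i-\sigma$. Time advances, or a trial ends, only when all neurons have $V_i\leq T_i+\sigma$.
3. An excitatory neuron fires only if all inhibitory neurons have $V_j\leq T_j+\sigma$.

These conditions cover any threshold jitter bounded by $\sigma$ and any way of breaking ties. The third is the assumption that inhibition fires first.

On trial $n$, the input is held at $\mathbf x_n$, and the outputs $\mathbf y_n=(y_1,\dots,y_K)$ at the end of the trial are compared with a target $\mathbf f_n$. Given a tolerance $\varepsilon$, the populations receive the signals

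$$s_k=[\,y_k-f_{n,k}-\varepsilon\,]_+\quad(k\geq1),\qquad s_0=\max_{k\geq1}\,[\,f_{n,k}-y_k-\varepsilon\,]_+ .\tag{12}$$

A neuron is *eligible* if $V_i\geq T_i-\kappa$ at that moment, where $\kappa=2d+3\sigma$. Every eligible neuron raises its threshold by the signal of its population. The latents are not reset between trials.

**Theorem 4.** *Let the initial thresholds be arbitrary in $[0,\Theta]$. Let the inputs satisfy $|\mathbf F_i^\top\mathbf x_n|\leq\Phi$, and let all targets satisfy $f_{n,k}\geq1$. Suppose that for some $\mathbf T^*\in[0,\Theta]^N$ and some $\varepsilon_0,\Gamma\geq0$,*
$$\sum_n\big[\,\|\mathbf f_n-\mathbf g(\mathbf x_n;\mathbf T^*)\|-\varepsilon_0\big]_+\leq\Gamma .$$
*Let $c_0\geq1+\Phi+2\Theta+\Gamma$, let every trial last at least $\ln(c_0+\Phi+d+2\sigma)$, and set $\varepsilon=\varepsilon_0+2d+4\sigma$. Then every run has finitely many spikes in each bounded time interval, and*
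$$\sum_n\big[\,\|\mathbf y_n-\mathbf f_n\|-\varepsilon\big]_+\;\leq\;N(2\Theta+\Gamma).$$

The proof is in Appendix B. The parameter $\varepsilon_0$ allows for targets that can only be approximated, and $\Gamma$ allows for occasional wrong targets. For any $\eta>0$, at most $N(2\Theta+\Gamma)/\eta$ trials have an error above $\varepsilon+\eta$. So for any accuracy $\varepsilon_0$ that thresholds in $[0,\Theta]$ can achieve, the rule with the matching tolerance reaches it, up to the precision $2d+4\sigma$ set by spikes and jitter. The input sequence is arbitrary, and may depend on the network's earlier outputs.

### 4.2 A single network can learn every function in a smoothness class

The synapses need not be adapted to the target. Consider all twice continuously differentiable functions $\mathbf f:[0,1]^M\to[1,2]^K$ whose components have partial derivatives and Hessian operator norms bounded by $1$. Let the feedforward weights of each population lie in $[-1,3]^M$ and come within Euclidean distance $h$ of every point of that box. Then Theorem 4 applies to every such $\mathbf f$, with
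$$\varepsilon_0=h^2/2,\qquad \Theta=3M+2,\qquad\Phi=3M,\qquad\Gamma=0$$
(Appendix C). For fixed $M$, a network of $O(K\varepsilon_0^{-M/2})$ neurons therefore learns any of these functions to tolerance $\varepsilon_0+2d+4\sigma$.

Although the synapses are fixed, this is not the same as training a linear readout of fixed features. Take $\mathbf x\in\{-1,1\}^M$, one excitatory neuron for each of the inputs $\pm x_j$, and one neuron of each type with zero feedforward weights. With thresholds in $\{0,1,2\}$, these $2M+2$ neurons represent every $\pm1$-valued disjunction of literals, shifted by $2$. Theorem 4 bounds their total excess error by $8M+8$. In contrast, any fixed set of features whose linear combinations approximate every such disjunction pointwise to within $\frac13$ has size $2^{\Omega(\sqrt M)}$ (Klivans and Sherstov, 2010).

### 4.3 At rank 2, the recurrent weights may be heterogeneous

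Finally, we return to boundary crossings and consider the general rank-2 EI network. Its voltages are $V_i=\mathbf F_i^\top\mathbf x+A_iy_E-B_iy_I$, with arbitrary $A_i,B_i>0$, and its output is $y_E$. We assume the slope condition for stability of Podlaski and Machens (2024) for every pair of an excitatory and an inhibitory neuron:
$$\gamma=\min_{j\in I}\frac{A_j}{B_j}-\max_{i\in E}\frac{A_i}{B_i}>0 .$$

**Theorem 5.** *Let the target be the crossing output for thresholds $\mathbf T^*\geq\mathbf T^1$. After an error $e>0$, let the excitatory neurons at threshold raise $T_i$ by $\gamma B_i|e|$. After an error $e<0$, let the inhibitory neurons at threshold do so. Then*
$$\sum_n|e_n|\leq\frac1\gamma\sum_i\frac{T_i^*-T_i^1}{B_i}.$$

**Proof.** Fix the input and let $\phi_i(u)=(\mathbf F_i^\top\mathbf x+A_iu-T_i)/B_i$. Let $Q_E$ and $Q_I$ be the maxima of $\phi_i$ over the two populations, and mark the teacher's versions with stars. The difference $Q_I-Q_E$ increases with slope at least $\gamma$, and its unique zero is the output $u$.

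Assume that $\mathbf T\leq\mathbf T^*$ and $e>0$. For an excitatory neuron at threshold,
$$\phi_i(u)=Q_I(u)\geq Q_I^*(u)\geq Q_E^*(u)+\gamma e\geq\phi_i^*(u)+\gamma e .$$
Thus $T_i^*-T_i\geq\gamma B_ie$. The case $e<0$ follows by exchanging the populations. Each update therefore preserves $\mathbf T\leq\mathbf T^*$ and raises $\sum_iT_i/B_i$ by at least $\gamma|e|$. ∎

Adding a common multiple of $B_i$ to each $T_i^*$ only shifts $y_I$. The initial thresholds can therefore again be arbitrary.

## 5 Discussion

We have classified the wirings of rank-1 populations by what they can represent and by whether their thresholds can be learned. The results support the hypothesis of Podlaski and Machens (2024) that Dale's law has a computational role, and they also refine it. Positive feedback is not required, since the all-inhibitory example of Section 2.1 is both universal and learnable. What matters is that a hidden latent acts on all its targets with one sign. It can then add the same curvature to all of their boundaries, which gives universality. It also lets the output error identify a neuron whose threshold is certainly too low, which gives learnability.

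The closest earlier learning rules are those of Mancoo et al. (2020), who used local updates to fit the boundaries of spiking networks to convex functions. Other local rules in recurrent spiking networks train the synapses to produce given dynamics (Bourdoukan and Denève, 2015; Gilra and Gerstner, 2017). Global guarantees have been obtained by recasting the training of spiking networks as a convex program (Udupi et al., 2026). The idea that sign constraints make a broadcast error informative appears in Balduzzi et al. (2015) and Clark et al. (2021), and underlies recent training methods for EI networks (Yamada et al., 2026). To our knowledge, no earlier result shows that Dale's law is both necessary and sufficient for efficient learning in a class of networks.

Our proofs draw on several established ideas. In max-plus algebra, fitting a difference of maxima with fixed slopes amounts to solving a two-sided linear system. Our rule can be seen as an online relative of the monotone method of Cuninghame-Green and Butkovič (2003) for such systems. It also extends the online algorithm for decision lists, which demotes a rule whenever it fires wrongly (Helmbold et al., 1990; Blum, 1998). For the batch regression problem, Dunbar and Ruthotto (2023) give an alternating heuristic with non-increasing error, and Kanj and Lee (2026) give local guarantees for regression with differences of max-affine functions. Our lower bound combines the set-splitting reduction of Pitt and Valiant (1988) with the approximate fingerprints of Angluin (1990). The dichotomy as a whole resembles the maximality of max-closed constraints (Jeavons and Cooper, 1995). What we add is the classification over all wirings, the matching linear bounds, the unconditional exponential bound, and the convergence proof for the spiking dynamics.

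The results have several limits. Only thresholds are plastic, and the classification assumes population-level coupling. It restricts the hidden populations and says nothing about the signs of the output populations. The exponential bound is a worst case over high-dimensional, adaptively chosen inputs, and it applies to the network as given. It can be avoided by moving to a larger network: each output in Eq. (3) is a difference of two maxima of at most $N^P$ affine functions with known slopes, so an EI network of that size can learn it. Theorem 4 covers bounded noise and a finite budget of outliers, but not persistent unbounded noise or synaptic delays.

Within these limits, the theory makes a concrete prediction. Errors of opposite sign should reduce the excitability of different cell types, and only in cells that are near threshold. Excitatory cells should adapt when their output is too high, and the shared inhibitory cells should adapt when any output is too low.

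## Appendix

### A Elementary vectors of the hidden subspace

**Lemma.** *If a subspace $L\subseteq\mathbb R^P$ has no basis of non-negative vectors with disjoint supports, then it contains an elementary vector with entries of both signs.*

**Proof.** Choose a basis $\{\boldsymbol\ell^\mu\}$ in reduced row echelon form. Each basis vector has entry $1$ at its own pivot and $0$ at the other pivots. A vector of $L$ is determined by its pivot entries, so each $\boldsymbol\ell^\mu$ is elementary. If one of them has a negative entry, we are done.

Otherwise, two of them must overlap, say $\ell^1_a>0$ and $\ell^2_a>0$. The vector
$$\boldsymbol\ell=\ell_a^2\,\boldsymbol\ell^1-\ell_a^1\,\boldsymbol\ell^2$$
has opposite signs at the two pivots and vanishes at $a$. Consider any vector of $L$ supported within the support of $\boldsymbol\ell$. It vanishes at all other pivots, so it is a combination of $\boldsymbol\ell^1$ and $\boldsymbol\ell^2$. It also vanishes at $a$, so it is a multiple of $\boldsymbol\ell$. ∎

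### B Proof of Theorem 4

Define
$$\nu_n=\big[\|\mathbf f_n-\mathbf g(\mathbf x_n;\mathbf T^*)\|-\varepsilon_0\big]_+,\qquad U_i^n=T_i^*+\Theta+\sum_{n'<n}\nu_{n'} .$$
A common shift of all thresholds does not change $\mathbf g$, so $\mathbf g(\cdot\,;\mathbf U^n)=\mathbf g(\cdot\,;\mathbf T^*)$. Also, $U_i^n\leq2\Theta+\Gamma$.

Let $R=c_0+\Phi+d+2\sigma$. We prove by induction that, at the start of trial $n$,
$$0\leq\mathbf T^n\leq\mathbf U^n,\qquad w\leq R,\qquad y_k\leq R\quad(k\geq1).$$
This holds for $n=1$, so assume it for $n$.

Let $p=c_0+m_0(\mathbf x_n)$ and $q_k=c_0+m_k(\mathbf x_n)$, computed with $\mathbf T^n$. Let $p^*$ and $q_k^*$ be the same quantities computed with $\mathbf U^n$, and let $g_k^*=q_k^*-p^*=g_k(\mathbf x_n;\mathbf T^*)$. Then
$$1\leq p^*\leq p\leq c_0+\Phi,\qquad q_k^*\leq q_k\leq c_0+\Phi .$$
The largest value of $V_i-T_i$ is $p-w$ in population $0$, and $q_k-w-y_k$ in population $k$.

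*Step 1: activity stays bounded.* An inhibitory spike requires $w\leq p+\sigma$. Immediately afterwards,
$$w\leq p+\sigma+d\leq R .$$
A spike in population $k$ requires $w+y_k\leq q_k+\sigma$. Because inhibition fires first, it also requires $w\geq p-\sigma$. Immediately afterwards,
$$y_k\leq q_k-p+2\sigma+d\leq R .$$
Nothing else increases $[w]_+$ or $y_k$. Hence $w\leq R$ and $y_k\leq R$ throughout the trial, and $y_0\leq(1+\omega K)R$. All latents are non-negative and bounded, so the leak removes a bounded amount per unit time. Each spike adds at least $\min_jD_j$, so only finitely many spikes occur in bounded time.

*Step 2: the network settles.* Between spikes, $[w]_+$ and $y_k$ decay at unit rate. The trial lasts at least $\ln R$. So at its end, each of these variables either obeys the bound from the last spike that increased it, or is at most $1$ if there was no such spike. Using $p\geq1$ and condition 2, we obtain at the end of the trial

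$$p-\sigma\leq w\leq p+\sigma+d,\qquad q_k-w-\sigma\leq y_k\leq\max\{1,\;q_k-p+2\sigma+d\}.\tag{13}$$

*Step 3: every non-zero signal reaches an eligible neuron.* In population $0$, Eq. (13) gives $p-w\geq-\sigma-d\geq-\kappa$, so some neuron is eligible. If $s_k>0$ for some $k\geq1$, then $y_k>f_{n,k}\geq1$. Eq. (13) then gives $y_k\leq q_k-p+2\sigma+d$, and so
$$q_k-w-y_k\geq p-w-2\sigma-d\geq-\kappa .$$
Population $k$ therefore has an eligible neuron as well. It follows that

$$\sum_i\big(T_i^{n+1}-T_i^n\big)\geq\max_{0\leq k\leq K}s_k=\big[\|\mathbf y_n-\mathbf f_n\|-\varepsilon\big]_+ .\tag{14}$$

*Step 4: no eligible neuron overshoots.* Recall that $\varepsilon=\varepsilon_0+\kappa+\sigma$ and $|f_{n,k}-g_k^*|\leq\varepsilon_0+\nu_n$.

An eligible neuron $i$ of population $k\geq1$ satisfies $\mathbf F_i^\top\mathbf x_n+c_0-T_i^n\geq w+y_k-\kappa$. It also satisfies $\mathbf F_i^\top\mathbf x_n+c_0-U_i^n\leq q_k^*$. Subtracting, and using $w\geq p^*-\sigma$, we find
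$$U_i^n-T_i^n\geq y_k-g_k^*-\kappa-\sigma\geq(y_k-f_{n,k}-\varepsilon)-\nu_n .$$
In the same way, an eligible inhibitory neuron $j$ satisfies $U_j^n-T_j^n\geq w-\kappa-p^*$. For every $k\geq1$, Eq. (13) gives $w\geq q_k^*-y_k-\sigma$, so
$$U_j^n-T_j^n\geq g_k^*-y_k-\kappa-\sigma\geq(f_{n,k}-y_k-\varepsilon)-\nu_n .$$
Together with $\mathbf U^n\geq\mathbf T^n$, these inequalities show that no threshold rises by more than $U_i^n-T_i^n+\nu_n$. Hence $\mathbf T^{n+1}\leq\mathbf U^{n+1}$, which completes the induction.

Every threshold therefore stays in $[0,2\Theta+\Gamma]$. Summing Eq. (14) over all trials proves the theorem. ∎

### C Thresholds that approximate a smooth target

We verify the constants of Section 4.2. Let $\varphi_0(\mathbf x)=|\mathbf x|^2$ and $\varphi_k(\mathbf x)=|\mathbf x|^2+f_k(\mathbf x)$. On the unit cube, each $\varphi_a$ has its gradient in $[-1,3]^M$ and its Hessian bounded below by the identity. For $i\in a$, set
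$$T_i^*=2+\max_{\mathbf x'\in[0,1]^M}\big(\mathbf F_i^\top\mathbf x'-\varphi_a(\mathbf x')\big).$$
Taking $\mathbf x'=0$ shows that $T_i^*\geq0$. Since $\varphi_a\geq0$ and $|\mathbf F_i^\top\mathbf x'|\leq3M$, we also have $T_i^*\leq3M+2$. By construction, $m_a^*\leq\varphi_a-2$ on the cube.

Given $\mathbf x$, choose $i\in a$ with $|\mathbf F_i-\nabla\varphi_a(\mathbf x)|\leq h$. Strong convexity gives, for every $\mathbf x'$ in the cube,
$$\mathbf F_i^\top\mathbf x'-\varphi_a(\mathbf x')\leq\mathbf F_i^\top\mathbf x-\varphi_a(\mathbf x)+h|\mathbf x'-\mathbf x|-\tfrac12|\mathbf x'-\mathbf x|^2\leq\mathbf F_i^\top\mathbf x-\varphi_a(\mathbf x)+\tfrac12h^2 .$$
Therefore $m_a^*\geq\varphi_a-2-h^2/2$. Subtracting the bounds for populations $k$ and $0$ gives $|g_k(\mathbf x;\mathbf T^*)-f_k(\mathbf x)|\leq h^2/2$.
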